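# Learning Infinite-horizon Average-reward MDPs That Are Linear Only under the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online reinforcement learning with function approximation usually constrain every action or every policy. We show that constraining the optimal policy alone is enough. Suppose that this policy lies in a known class $\Pi$, and that its own rewards and transitions are linear in $d$ known state features. All other actions may behave arbitrarily, even adversarially. We obtain regret $\widetilde O\big(BA^2d^2\sqrt{(d+\ln|\Pi|)T}\big)$ on a single trajectory, where $A$ is the number of actions and $B$ bounds the span of the optimal bias. No mixing condition, exploration condition or simulator is used. We also obtain $\sqrt T$ regret when the optimal bias is linear and the optimal occupancy measures lie in the span of $d$ known measures. If the optimal policy and bias merely belong to a finite class, a second algorithm achieves $\widetilde O(T^{2/3})$ regret without Bellman completeness. Two natural weakenings of our assumption on the optimal transitions make learning exponentially hard. The results are statistical: neither algorithm is computationally efficient.

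## 1 Introduction

Wei et al. (2021) gave two routes to $\sqrt T$ regret in average-reward Markov decision processes (MDPs) with linear function approximation. One requires the rewards and transitions of *every action* to be linear. The other requires *every policy* to have a linear bias function, to mix quickly, and to excite the features. Later work has made the first route efficient (Hong and Tewari, 2025) and extended it to general function classes (He et al., 2024). The assumptions, however, still concern all the behaviors that a learner might try.

This is a lot to ask of a model. A well-controlled system often stays in a small region where a few features describe it accurately, while a badly controlled one can do almost anything. We would like to assume structure only for the policy that we hope to find.

With a sampling oracle, results in this spirit exist. Chen et al. (2018) use features only for the optimal bias and the optimal occupancy measure, although they also assume that all policies are ergodic. Wei et al. (2021) point out that no online counterpart is apparent. The obstacle is that an online learner generates its data with wrong policies, about which we now wish to assume nothing.

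We overcome this obstacle with two algorithms. Both assume that the Markov chain of the optimal policy has rank $d$ and that *one* of its two factors is known. Equivalently, the optimal occupancy measure is linear in known features, either of the start state or of the destination (Section 2).

The first algorithm, Best Of Panel (BOP), needs only a finite class containing the optimal policy and its bias function. It follows the most hopeful members of a random panel of hypotheses. The panel's distribution is chosen so that no surviving hypothesis is much more hopeful than the panel. Its regret is $\widetilde O(T^{2/3})$. (Section 3)

The second algorithm, Follow The Explained Leader (FTEL), attains the optimal $\sqrt T$ rate when the optimal bias is linear. It follows one hypothesis for as long as that hypothesis's predictions can be reconstructed from those of many others. The environment may steer the learner to a state where this fails, but we show that such a transition is itself evidence against many hypotheses. (Section 4)

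To our knowledge, these are the first online guarantees with function approximation that are polynomial in the dimension, the span and the number of actions, allow stochastic transitions, and leave suboptimal actions unconstrained. Table 1 compares them with earlier work.

**Table 1.** Our results and the closest earlier ones. $H$ is the horizon and $\epsilon$ the accuracy.

| Algorithm | Guarantee | Access | Condition on dynamics | Condition on values |
|---|---|---|---|---|
| FOPO (Wei et al., 2021) | $\sqrt T$ regret | online | all actions linear | all rewards linear |
| Chen et al. (2018) | $\epsilon^{-2}$ samples | oracle | all policies ergodic; optimal stationary distribution linear | $v^*$ linear |
| TensorPlan (Weisz et al., 2021) | $(dH/\epsilon)^{O(A)}$ samples | simulator | none | $v^*$ linear |
| RVFS (Mhammedi et al., 2024) | polynomially many samples | simulator | all actions dominated by one measure | $\pi^*,v^*$ realizable; action gap |
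| **BOP** (Theorem 5) | $T^{2/3}$ regret | online | optimal action linear | $\pi^*,v^*$ realizable |
| **FTEL** (Theorem 7) | $\sqrt T$ regret | online | optimal action linear | $\pi^*$ realizable; $v^*$ linear |

**Related work.** The main conditions for tractable online learning quantify over all actions or all candidate policies. They include linear MDPs (Jin et al., 2020), Bellman rank (Jiang et al., 2017), bilinear classes (Du et al., 2021) and coverability with completeness (Xie et al., 2023). The same is true of linear action values for all policies (Weisz et al., 2023) and of density features (Huang et al., 2023).

Linearity of $v^*$ alone is exponentially hard with polynomially many actions, even with a simulator (Weisz et al., 2022). Sekhari et al. (2021) compete with a policy class in low-rank MDPs with both factors unknown, at a cost exponential in the rank. Offline, Xie and Jiang (2021) need only realizability when the data distribution dominates the transitions of all actions. Zhan et al. (2022) use single-policy assumptions. In both cases good data is given, whereas our learner must collect it.

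We borrow several tools:

- Our importance weights and variance bonuses descend from EXP4, EXP3.P (Auer et al., 2002) and EXP2 (Bubeck et al., 2012).
- Choosing a distribution that serves all surviving hypotheses follows Dudík et al. (2011).
- Optimism through a maximum over samples appears in Ishfaq et al. (2021).
- FTEL uses a linear weight update in the style of Cesa-Bianchi et al. (2007).
- Our counting arguments follow Russo and Van Roy (2013).
- Learning against a fixed reward target was studied by Hajiabolhassan and Ortner (2023).

## 2 Preliminaries

The state space $\mathcal X$ is Borel, and the action set $\mathcal A$ has size $A$. In each step $t=1,\dots,T$, the learner sees $x_t$, chooses $a_t$, and then sees a reward $r_t\in[-1,1]$ and the next state $x_{t+1}$. There are no resets.

For a deterministic policy $\pi^*$, let $r^*(x)$ and $P^*(\cdot|x)$ be the mean reward and the next-state law of action $\pi^*(x)$ at $x$. Write $\nu(g)=\int g\,d\nu$ and $P^*g(x)=\int g\,dP^*(\cdot|x)$.

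**Assumption 1 (Bellman equation).** There are a deterministic policy $\pi^*$, a number $J^*\in[-1,1]$ and a bounded measurable function $v^*$ such that
$$J^*+v^*(x)=r^*(x)+P^*v^*(x)\qquad\text{for all }x.$$
The learner knows a bound $B\ge1$ on $\mathrm{sp}(v^*)=\sup v^*-\inf v^*$.

The regret is $\mathrm{Reg}_T=\sum_{t\le T}(J^*-r_t)$. Under the Bellman optimality equation assumed by Wei et al. (2021), the optimal policy satisfies Assumption 1.

Our proofs never use optimality, so the learner competes with any policy that meets our assumptions. Nor do they use any property of the other actions. **Whenever $a_t\ne\pi^*(x_t)$, an adversary who sees the whole past may choose $(r_t,x_{t+1})$.**

**Assumption 2 (Linear optimal transitions).** We have $P^*(\cdot|x)=\psi(x)^\top\boldsymbol\mu(\cdot)$ for a map $\psi:\mathcal X\to\mathbb R^d$ and finite signed measures $\boldsymbol\mu=(\mu_1,\dots,\mu_d)$. Moreover, one of the following holds.

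- **(a)** $\boldsymbol\mu$ is known.
- **(b)** $\psi$ is known, with the usual normalization: $\|\psi(x)\|\le1$, and $\|\int g\,d\boldsymbol\mu\|\le\sqrt d$ whenever $0\le g\le1$.

This is a statement about the optimal occupancy measure. Fix $\lambda\in(0,1)$ and let $O=(1-\lambda)\sum_{t\ge1}\lambda^{t-1}(P^*)^t$. Then $O$ is the product of $P^*$ with an invertible operator that commutes with $P^*$. So case (a) says that the measures $O(\cdot|x)$ lie in a known $d$-dimensional space. Case (b) says that they depend linearly on $\psi(x)$.

For example, case (b) holds if the states fall into $d$ known cells and $P^*(\cdot|x)$ depends only on the cell of $x$. Other actions may distinguish states within a cell.

Low rank with no known factor would not suffice. Neither would knowledge of only the stationary distribution of $\pi^*$, which is the object modeled by Chen et al. (2018).

**Proposition 1.** For each $k\ge1$ there are two families of $2^k$ deterministic MDPs with the following properties. Every member satisfies the Bellman optimality equation, with $A,B\le k+2$. For $T\le2^{k-1}$, every learner has expected regret at least $T/2$ on some member of each family. In addition:

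1. In the first family, $P^*$ has rank at most $k+2$.
2. In the second, $v^*$ is linear in $k+1$ known features, and the stationary distribution of $\pi^*$ is a known point mass.

Both of our algorithms use the next two reductions. Throughout, $\delta\le1/e$, and $\widetilde O$ hides logarithms of $T,d,A,B$ and $1/\delta$.

**A reference measure.** We use Assumption 2 only to obtain a known measure that approximately dominates $P^*$. A *probe* is a step in which the learner takes a uniformly random action.

**Lemma 2.** Let $\mathcal G$ be a finite set of measurable functions $\mathcal X\to[0,1]$, and let $\varepsilon\in(0,1]$. There is a rule that decides, on seeing $x_t$, whether to probe, and that makes at most $M$ probes. It maintains known measures $\nu_1\le\nu_2\le\cdots$ of mass at most $C$. There are also measures $\bar\nu_t$, not necessarily known. Both sequences change only after a probe, and they satisfy the following.

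- **(R1)** $P^*g(x_t)\le\bar\nu_t(g)+1/T$ for every non-probe step $t$ and every measurable $g:\mathcal X\to[0,1]$.
- **(R2)** With probability at least $1-\delta$, $\bar\nu_t(g)\le\nu_t(g)+\varepsilon$ for all $t$ and all $g\in\mathrm{conv}\,\mathcal G$.

In case (a), $C=d$ and $M=0$. In case (b), $C=2Ad\log_2(1+T^3)$ and $M=2C\ln(|\mathcal G|/\delta)/\varepsilon$.

In case (a) we use only a known measure that dominates every $P^*(\cdot|x)$. Any such measure of mass $C$ can take its place, whatever the rank of $P^*$.

**A known target.** Consider an algorithm that receives a target $J\in[-1,1]$. We say that it has *shortfall* $\Delta$ if, for every $J\le J^*$ and every start state, with probability at least $1-3\delta$,
$$\sum_{s\le t}(J-r_s)\le\Delta\qquad\text{for all }t\le T.$$

**Lemma 3.** Suppose an algorithm has shortfall $\Delta$, for a known integer $\Delta\ge2$. Then a search over targets achieves $\mathrm{Reg}_T\le\Delta(9+5\log_2T)$ with probability at least $1-3T\delta$.

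In the theorems, each algorithm runs inside this search, with $\delta$ replaced by $\delta/(3T)$. Proposition 1 and both lemmas are proved in Appendix A.

## 3 The BOP Algorithm

We first assume no linear structure in the bias function.

**Assumption 3 (Realizability).** A known finite class $\mathcal F$ of pairs $f=(\pi_f,v_f)$ contains $f^*=(\pi^*,v^*)$.

After shifting each $v_f$ and discarding those of span greater than $B$, we may take $v_f:\mathcal X\to[0,B]$. We also take $|\mathcal F|\ge2$. A finite class containing the optimal state-action bias $q^*$ gives such an $\mathcal F$.

Following one optimistic hypothesis at a time is dangerous here. The environment can recognize the hypothesis from its actions. It can then present states where no other hypothesis takes the same action, so that a failure refutes only that one hypothesis.

We therefore draw a *panel* $f_1,\dots,f_n$ independently from a distribution $q$ on $\mathcal F$, and define
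$$V_q(x)=\mathbb E\max_{i\le n}v_{f_i}(x),\qquad e_{q,f}(x)=\mathbb E\Big(v_f(x)-\max_{i<n}v_{f_i}(x)\Big)_+ .$$
The law of the panel's best member is at most $nq$. So when $V_q$ overpromises, at least about a $1/n$ fraction of $q$ shares the blame.

In the other direction, $v_f\le V_q+e_{q,f}$. To use the Bellman equation of $f^*$, we need its excess $e_{q,f^*}$ to be small on the states that $\pi^*$ leads to. We arrange this by rewarding $q$ for making $\nu_t(V_q)$ large. Below, $\mathrm{Ent}$ is Shannon entropy.

> **Algorithm 1: BOP with target $J$**
>
> **Parameters.** $\iota=\ln(T|\mathcal F|/\delta)$. In case (a), $\rho=(AC\iota/T)^{1/3}$. In case (b), $\rho=(C^2\iota/T)^{1/3}$. Set $\gamma=\rho/A$ and $n=\lceil C/\rho\rceil$.
>
> Apply Lemma 2 with $\varepsilon=\rho$ and $\mathcal G=\{(v_{f_n}-\max_{i<n}v_{f_i})_+/B:\ f_1,\dots,f_n\in\mathcal F\}$.
>
> **Initialize** $L_1\equiv0$ and $\mathcal F_1=\mathcal F$. **For** $t=1,2,\dots$:
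>
> 1. Among distributions on $\mathcal F_t$, let $q_t$ maximize
> $$G_t(q)=\langle q,L_t\rangle+\mathrm{Ent}(q)+\frac{\iota}{CB}\nu_t(V_q).$$
> Write $V_t=V_{q_t}$.
> 2. If $t$ is a probe, act uniformly, set $X_t\equiv0$, and go to step 5.
> 3. Let $\omega_t$ be the law of the panel member with the largest value at $x_t$, with ties broken by index. Let $\omega_t(a)=\omega_t\{f:\pi_f(x_t)=a\}$, and let $\bar v_t(a)$ be the conditional $\omega_t$-mean of $v_f(x_t)$ on this set. Play
> $$a_t\in\arg\max_{a:\,\omega_t(a)>0}\ \bar v_t(a)-27B\gamma/\omega_t(a).$$
> 4. For $f\in\mathcal F_t$, set $X_t(f)=s_t(f)\,(y_t(f)+2\rho)+s_t(f)^2$, where
> $$s_t(f)=\frac{\gamma\,\omega_t(f)\,\mathbf 1\{\pi_f(x_t)=a_t\}}{n\,q_t(f)\,\omega_t(a_t)},\qquad y_t(f)=\frac{r_t-J+V_t(x_{t+1})-v_f(x_t)}{3B}.$$
> 5. Set $L_{t+1}=\min\{0,L_t+X_t\}$ and $\mathcal F_{t+1}=\{f\in\mathcal F_t:L_{t+1}(f)\ge-\iota\}$. If this set is empty, act arbitrarily from now on.

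The derivative of $V_q$ with respect to $q(f)$ is $n\,e_{q,f}$. The optimality condition in step 1 therefore controls the excess of every survivor, however small its probability.

**Lemma 4.** For all $t$ and all $f\in\mathcal F_t$, we have $\nu_t(e_{q_t,f})\le3CB/n$.

This keeps $f^*$ from being eliminated. Meanwhile, any persistent shortfall lowers the bounded potential $G_t(q_t)$. Appendix B turns this into the following guarantee.

**Theorem 5.** Under Assumptions 1, 2 and 3, BOP guarantees with probability at least $1-\delta$:
$$\mathrm{Reg}_T=\begin{cases}\widetilde O\big(B\,(Ad\ln|\mathcal F|)^{1/3}\,T^{2/3}\big)&\text{in case (a),}\\[2pt] \widetilde O\big(B\,(A^2d^2\ln|\mathcal F|)^{1/3}\,T^{2/3}\big)&\text{in case (b).}\end{cases}$$

## 4 The FTEL Algorithm

In each step, BOP tests only about a $1/n$ fraction of the hypotheses, which limits its rate. A linear bias function lets us do better.

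**Assumption 4 (Linear optimal bias).** The policy $\pi^*$ lies in a known finite class $\Pi$. Also $v^*(x)=\phi(x)^\top w^*$ for a known $\phi:\mathcal X\to\mathbb R^d$, with $\|\phi(x)\|\le1$ and $\|w^*\|\le3B\sqrt d$.

In this section, $\mathcal F$ consists of the triples $f=(\pi_f,J_f,w_f)$ in which

- $\pi_f\in\Pi$;
- $J_f\in[J,1]$ is a multiple of $1/T$;
- $w_f$ belongs to a $1/T$-net of $\{w:\|w\|\le3B\sqrt d,\ \mathrm{sp}(\phi^\top w)\le B\}$ that is contained in this set.

Write $v_f=\phi^\top w_f$. We have $\ln|\mathcal F|\le\ln|\Pi|+\widetilde O(d)$. If $J\le J^*$, then some $f^*\in\mathcal F$ has policy $\pi^*$ and matches both $J^*$ and $w^*$ to within $1/T$.

### 4.1 Explaining one hypothesis by others

Define the following vectors in $\mathbb R^{A(d+2)}$, where $\mathbf e_a$ is a standard basis vector of $\mathbb R^A$:
$$\zeta_f(x)=\mathbf e_{\pi_f(x)}\otimes(1,J_f,w_f),\qquad c_t=\frac1{3B}\,\mathbf e_{a_t}\otimes\big(r_t,\,-1,\,\phi(x_{t+1})-\phi(x_t)\big).$$
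Then $\|c_t\|\le1$. The observed Bellman residual of $f$ is linear in $\zeta_f(x_t)$:
$$y_t(f):=\zeta_f(x_t)^\top c_t=\mathbf 1\{\pi_f(x_t)=a_t\}\,\frac{r_t-J_f+v_f(x_{t+1})-v_f(x_t)}{3B}\in[-1,1].$$
Given the past and $a_t$, the mean of $y_t(f^*)$ is at most $1/T$ in absolute value.

Say that a list $f_1,\dots,f_N$ *explains* $f$ at $x$ if
$$\Big\|\zeta_f(x)-\sum_{i\le N}\alpha_i\zeta_{f_i}(x)\Big\|\le\frac1T\qquad\text{for some }\alpha\in\mathbb R^N\text{ with }\|\alpha\|\le1.$$
Draw $f_1,f_2,\dots$ independently from $q$, and let $N$ be the first length at which the list explains $f$ at $x$. For an integer $n\le T$, the *isolation* of $f$ at $x$ is
$$g_{q,f}(x)=\frac1n\,\mathbb E\min\{N,n\}\in[1/n,\,1].$$
Let $D=\lceil A(d+2)\log_2(1+11dB^2T^3)\rceil$.

**Lemma 6.** Let $q$ have full support on $\mathcal F$.

1. There is a set $\mathcal G$ of at most $(2|\mathcal F|)^n$ functions $\mathcal X\to[0,1]$, not depending on $q$, such that for every $S\subseteq\mathcal F$,
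$$\sum_{f\in S}q(f)\,g_{q,f}\in\frac Dn\,\mathrm{conv}\,\mathcal G.$$
2. Suppose that $g=g_{q,f}(x)\le1/2$. Then $q\{h:\pi_h(x)=\pi_f(x)\}\ge1/(2ng)$. Moreover, there is $\kappa:\mathcal F\to\mathbb R$ with $|\kappa|\le ng$ and $\mathbb E_q\kappa^2\le ng$ such that
$$\big|\mathbb E_{h\sim q}[\kappa(h)\,\zeta_h(x)^\top c]-\zeta_f(x)^\top c\big|\le2g$$
whenever $\|c\|\le1$ and $|\zeta_f(x)^\top c|\le1$.

By part 1, the average isolation at any fixed state is at most $D/n$. By part 2, when $f$ is not isolated, its residual can be charged to other hypotheses with bounded importance weights.

### 4.2 Algorithm and guarantees

FTEL draws a *leader* $f$ and follows $\pi_f$ for a *run* of consecutive steps, until its accumulated isolation exceeds $1/2$. The difficulty is that the states of a run depend on the leader. The environment may therefore isolate each leader far faster than the average rate $D/n$.

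To do so, however, it must move from a state where many hypotheses share the leader's action to a state where $g_{q,f}$ is large. If any of those hypotheses is correct, then this transition is approximately dominated by $\nu_t$, under which $g_{q,f}$ is small. So the move is evidence against all of them. The last term of the update records this evidence.

> **Algorithm 2: FTEL with target $J$**
>
> **Parameters.** $\iota=\ln(2|\mathcal F|/\delta)$. In case (a), $n=\lceil\sqrt{CDT/\iota}\,\rceil$. In case (b), $n=\lceil\sqrt{T/\iota}\,\rceil$. Set $\eta=1/(256n)$ and $\theta=12CD/n$.
>
> Apply Lemma 2 with $\varepsilon=1/(100D)$ and the set $\mathcal G$ of Lemma 6.
>
> **Initialize** $W\equiv1$. Probes leave $W$ unchanged. At any non-probe step $t$ with no run in progress, start a run:
>
> 1. Freeze $W^0=W$ and $q=W^0/\sum_hW^0(h)$.
> 2. Draw the leader $f$ from $q$, conditioned on $g_{q,f}(x_t)\le1/4$ and $\nu_t(g_{q,f})\le\theta/3$. Write $g_s=g_{q,f}(x_s)$.
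> 3. For $s=t,t+1,\dots$, as long as $s$ is not a probe and $g_t+\dots+g_s\le1/2$:
>    - Play $a_s=\pi_f(x_s)$.
>    - Take $\kappa_s$ from Lemma 6 applied to $(q,f,x_s)$, and set
>    $$\beta_s(h)=\frac{\mathbf 1\{\pi_h(x_s)=a_s\}}{q\{h':\pi_{h'}(x_s)=a_s\}}.$$
>    - For every $h\in\mathcal F$, update $W(h)\leftarrow W(h)+W^0(h)X_s(h)$, where
>    $$X_s(h)=\eta\kappa_s(h)y_s(h)+32\eta^2\kappa_s(h)^2+16\eta\beta_s(h)(\theta-g_{s+1}).$$

**Theorem 7.** Under Assumptions 1, 2 and 4, FTEL guarantees with probability at least $1-\delta$:
$$\mathrm{Reg}_T=\begin{cases}\widetilde O\big(Bd\sqrt{A(d+\ln|\Pi|)T}\big)&\text{in case (a),}\\[2pt] \widetilde O\big(BA^2d^2\sqrt{(d+\ln|\Pi|)T}\big)&\text{in case (b).}\end{cases}$$

The proof is in Appendix C. Multi-armed bandits satisfy the assumptions with $d=1$ and require regret $\Omega(\sqrt{AT})$ for $T\ge A$ (Auer et al., 2002). So the rate in $T$ is optimal, and polynomial dependence on $A$ is unavoidable.

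**Corollary 8.** Suppose that $\pi^*\in\Pi$ satisfies Assumptions 1 and 2(b), and that $r^*=\psi^\top\vartheta$ with $\|\vartheta\|\le\sqrt d$. Then the bound of case (b) holds.

*Proof.* Shift $v^*$ into $[0,B]$. Since $\psi^\top\boldsymbol\mu(\mathcal X)=1$, the Bellman equation gives
$$v^*=\psi^\top\Big(\vartheta-J^*\boldsymbol\mu(\mathcal X)+\int v^*d\boldsymbol\mu\Big).$$
The coefficient vector has norm at most $3B\sqrt d$, so Assumption 4 holds with $\phi=\psi$. ∎

**Comparison to linear MDPs.** Corollary 8 imposes the linear MDP equations on one action per state. The two models are nevertheless incomparable. In a linear MDP with state-action features $\Phi$, the features $\Phi(x,\pi^*(x))$ of the optimal chain depend on the unknown policy. Our state features are known.

**Comparison to Bellman rank.** Our assumptions do not bound the Bellman rank, even when $d=1$. Take a binary tree of depth $k$ with a third action that returns to the root. At a leaf, every action returns to the root. All rewards are 1, except that the two branching actions give 0 at leaves.

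Always returning is optimal, has rank one, and has $v^*=0$. Now consider, for each leaf, the policy that walks to that leaf, takes a branching action there, and returns from every state off its path. With $v_f=0$ and $J_f=1$, each of these policies has nonzero average Bellman error only under its own stationary distribution. The matrix of these errors has rank $2^k$.

## 5 Conclusions and Open Problems

Linear structure along the optimal policy suffices for $\sqrt T$ regret on a single trajectory, whatever the other actions do. If only the optimal transitions are linear, realizability still gives $T^{2/3}$ regret.

Three questions remain open.

1. Is $T^{2/3}$ optimal for general classes?
2. When $v^*$ is linear and $\pi^*$ is optimal, can both factors of $P^*$ be unknown? Proposition 1 does not rule this out.
3. Both algorithms enumerate $\mathcal F$. Can they be implemented efficiently with an optimization oracle for $\Pi$?

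## Appendix A. Omitted Analysis in Section 2

We use three standard facts.

**(F1)** A nonnegative supermartingale that starts at 1 ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality).

**(F2)** Let $Y_k\in[0,1]$ be adapted, with conditional means $\bar Y_k$. Each of the bounds
$$\textstyle\sum\bar Y_k\le2\sum Y_k+2\ln(1/\delta),\qquad \sum Y_k\le2\sum\bar Y_k+\ln(1/\delta)$$
holds for all partial sums with probability at least $1-\delta$. This follows from (F1), because $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^{Y}\le e^{2\mathbb EY}$.

**(F3)** Let $z_1,\dots,z_N\in\mathbb R^p$ have norm at most $R$, and let $\Lambda_i=\lambda I+\sum_{j<i}z_jz_j^\top$. At most $p\log_2(1+NR^2/(p\lambda))$ indices satisfy $\|z_i\|_{\Lambda_i^{-1}}>1$. Indeed, each such index at least doubles the determinant, and the final determinant is at most $(\lambda+NR^2/p)^p$.

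**Proof of Proposition 1.** The constructions adapt the hidden-leaf tree of Krishnamurthy et al. (2016) and the hypercube search of Weisz et al. (2022) and Kane et al. (2022).

Both families are indexed by $s\in\{0,1\}^k$. An absorbing state $\top$ gives reward 1, and all other rewards are 0. The only way to enter $\top$ is to play the action *claim* at the state $s$. The state $\top$ will be reachable from every state. Hence $J^*=1$, and the Bellman optimality equation is solved by taking $v^*(x)$ to be minus the distance from $x$ to $\top$.

In the first family, the other states are the binary strings of length at most $k$. Two actions append a bit, or return to the root if the string has length $k$. A failed claim also returns to the root. The optimal policy extends proper prefixes of $s$ and claims elsewhere. It only ever leads to prefixes of $s$ or to $\top$, so its rank is at most $k+2$.

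In the second family, the other states are the elements of $\{0,1\}^k$. There are $k$ actions that each flip one bit, and a failed claim leaves the state unchanged. Then $v^*(x)=-1-\|x-s\|_1$. This is linear in the features $(1,x)$, with the zero feature vector at $\top$. The optimal stationary distribution is the point mass at $\top$.

In either family, start from a fixed state other than $\top$ and draw $s$ uniformly. Observations do not depend on $s$ until a claim succeeds. So a claim succeeds within $T$ steps with probability at most $T/2^k\le1/2$. Otherwise the regret is $T$. ∎

**Proof of Lemma 2.** *Case (a).* Every compact subset of a finite-dimensional space contains a basis of its span in which all its elements have coordinates in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Apply this to the set of probability measures in the span of $\mu_1,\dots,\mu_d$. The sum $\nu$ of the basis elements has mass at most $d$ and dominates every $P^*(\cdot|x)$. Take $\nu_t=\bar\nu_t=\nu$ and never probe.

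*Case (b).* Maintain $m=\lceil2A\ln(|\mathcal G|/\delta)/\varepsilon\rceil$ buckets of time steps, initially empty. For bucket $i$, let
$$\Lambda_i=\frac{I}{dT^2}+\sum_{s\text{ in bucket }i}\psi(x_s)\psi(x_s)^\top.$$
If $\|\psi(x_t)\|_{\Lambda_i^{-1}}>1$ for some $i$, then probe and put $t$ in one such bucket. By (F3), each bucket holds at most $d\log_2(1+T^3)=C/(2A)$ steps. So there are at most $mC/(2A)\le M$ probes.

With sums taken over the probes $s<t$, define
$$\nu_t=\frac{2A}m\sum_s\delta_{x_{s+1}},\qquad\bar\nu_t=\frac1m\sum_sP^*(\cdot|x_s),$$
where $\delta_x$ is a point mass. The mass of $\nu_t$ is at most $C$.

For (R1), let $u=\int g\,d\boldsymbol\mu$, so that $\psi(x)^\top u=P^*g(x)\ge0$ for all $x$. At a non-probe step, every bucket $i$ satisfies
$$P^*g(x_t)\le\|u\|_{\Lambda_i}\le\frac1T+\sum_{s\text{ in bucket }i}P^*g(x_s).$$
Averaging over the buckets gives (R1).

For (R2), note that a probe plays $\pi^*(x_s)$ with probability $1/A$. So the conditional mean of $g(x_{s+1})$ is at least $P^*g(x_s)/A$, whatever the other actions do. By (F2) and a union bound, with probability at least $1-\delta$, for all $t$ and all $g\in\mathcal G$,
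$$\bar\nu_t(g)\le\nu_t(g)+\frac{2A\ln(|\mathcal G|/\delta)}m\le\nu_t(g)+\varepsilon.$$
The inequality extends to convex combinations. ∎

**Proof of Lemma 3.** Start with $U=1$ and proceed through levels $j=0,1,\dots$. At level $j$, start a fresh copy of the algorithm with target $J=U-2^{-j}$, and run it for $n_j=2^{j+2}\Delta$ steps. (A target below $-1$ is met by any behavior.)

- If the sum of $J-r_s$ within the call ever exceeds $\Delta$, abort the call, set $U\leftarrow J$, and repeat level $j$.
- Otherwise, move to level $j+1$.

There are at most $T$ calls. So with probability at least $1-3T\delta$, only calls with $J>J^*$ are aborted, and $U\ge J^*$ throughout. Let $\Gamma_j\ge0$ be the value of $U-J^*$ at the end of level $j$, and let $\Gamma_{-1}=1-J^*\le2$.

An aborted call has regret at most $\Delta+2\le2\Delta$. Level $j$ has at most $2^j\Gamma_{j-1}$ aborted calls, so together they cost at most $n_{j-1}\Gamma_{j-1}$. The completed call at level $j$ costs at most
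$$\Delta+n_j(2^{-j}-\Gamma_j)=5\Delta-n_j\Gamma_j.$$
A call cut off at time $T$ costs at most $5\Delta$. The terms $n_j\Gamma_j$ telescope, and $n_{-1}\Gamma_{-1}\le4\Delta$. There are at most $1+\log_2T$ levels, which gives the bound. ∎

## Appendix B. Omitted Analysis in Section 3

We show that BOP has shortfall $O(B\rho T)$. This is trivial if $\rho>1/5$, so assume $\rho\le1/5$.

Fix $x$, and let $q_z=q\{f:v_f(x)>z\}$. Then
$$V_q(x)=\int_0^B\big(1-(1-q_z)^n\big)\,dz,\qquad e_{q,f}(x)=\int_0^{v_f(x)}(1-q_z)^{n-1}dz.$$
Hence $V_q(x)$ is concave in $q$, with partial derivatives $n\,e_{q,f}(x)$. Since $p(1-p)^{n-1}\le1/n$ on $[0,1]$,
$$\sum_fq(f)\,e_{q,f}(x)\le B/n.\tag{1}$$
The same inequality shows that $u\mapsto1-(1-u^2)^n$ is $2\sqrt n$-Lipschitz on $[0,1]$. Also,
$$\big(\sqrt{q_z}-\sqrt{q'_z}\big)^2\le\sum_f\big(\sqrt{q(f)}-\sqrt{q'(f)}\big)^2\le\mathrm{KL}(q'\|q).$$
Therefore
$$|V_q(x)-V_{q'}(x)|\le2B\sqrt{n\,\mathrm{KL}(q'\|q)}.\tag{2}$$

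**Proof of Lemma 4.** Entropy has infinite slope at the boundary of the simplex, so $q_t$ has full support on $\mathcal F_t$. By first-order optimality, the quantity
$$L_t(f)-\ln q_t(f)+\frac{\iota n}{CB}\,\nu_t(e_{q_t,f})$$
is the same for all $f\in\mathcal F_t$. Its $q_t$-average is at most $2\iota$, by $L_t\le0$, $\mathrm{Ent}(q_t)\le\iota$ and (1). Since $L_t(f)\ge-\iota$ and $-\ln q_t(f)\ge0$, the last term is at most $3\iota$ for every $f\in\mathcal F_t$. ∎

**Proof of Theorem 5.** Let $J\le J^*$. Write $\mathbb E_t$ for expectation given the past and $a_t$.

*Step 1: size of the update.* Consider a non-probe step, and let $\sigma_t=\gamma/\omega_t(a_t)$. The $\omega_t$-average of the objective that defines $a_t$ is at least $V_t(x_t)-27BA\gamma$. Hence
$$\bar v_t(a_t)-27B\sigma_t\ge V_t(x_t)-27B\rho.\tag{3}$$
In particular, $\sigma_t\le1/27+\rho\le1/4$. Since $\omega_t\le nq_t$, we have
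$$0\le s_t\le\sigma_t,\qquad\mathbb E_{q_t}s_t=\gamma/n,\qquad\mathbb E_{q_t}s_t^2\le\sigma_t\gamma/n.$$
Since $|y_t|\le1$, we also have $|X_t|\le2s_t\le1/2$.

*Step 2: $f^*$ survives.* Suppose that $f^*\in\mathcal F_t$ and that the inequalities in (R2) hold at time $t$. Both conditions are determined before step $t$.

If $t$ is a probe or $a_t\ne\pi^*(x_t)$, then $X_t(f^*)=0$. Otherwise, let $e=e_{q_t,f^*}$, and note that $e/B\in\mathrm{conv}\,\mathcal G$. By Lemmas 2 and 4,
$$P^*e(x_t)\le3CB/n+B\rho+B/T\le5B\rho.$$
Assumption 1 and the bound $V_t\ge v^*-e$ then give $\mathbb E_ty_t(f^*)\ge-2\rho$. By Hoeffding's lemma, $\mathbb E_te^{-X_t(f^*)}\le1$.

By the recursion for $L$, the number $-L_{t+1}(f^*)$ is the maximum of $0$ and the sums $-\sum_{u=s}^tX_u(f^*)$ over $s\le t$. Apply (F1) from each start time $s$, stopping when either condition fails. It follows that $f^*$ is never eliminated, with probability at least $1-2\delta$. We work on this event from now on.

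*Step 3: the potential.* Let $\Psi_t=G_t(q_t)\in[-\iota,2\iota]$ and $K_t=\mathrm{KL}(q_{t+1}\|q_t)$. The function $G_t$ is entropy plus a concave function, and $q_{t+1}$ is supported on $\mathcal F_t$. So $G_t(q_{t+1})\le\Psi_t-K_t$.

At a non-probe step we have $\nu_{t+1}=\nu_t$, and therefore
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le\langle q_{t+1},X_t\rangle-K_t\\&\le\tfrac12\ln\mathbb E_{q_t}e^{2X_t}-\tfrac12K_t\\&\le\mathbb E_{q_t}\big[s_t(y_t+2\rho)+9s_t^2\big]-\tfrac12K_t.\end{aligned}$$
The second line is the variational formula for KL divergence. The third uses $e^u\le1+u+u^2$ for $|u|\le1$.

Multiply by $3Bn/\gamma$ and apply Step 1, including (3):
$$\frac{3Bn}\gamma(\Psi_{t+1}-\Psi_t)\le r_t-J+V_t(x_{t+1})-V_t(x_t)+33B\rho-\frac{3Bn}{2\gamma}K_t.$$
By (2), $V_t(x_{t+1})\le V_{t+1}(x_{t+1})+B\gamma+BnK_t/\gamma$. Thus
$$J-r_t\le V_{t+1}(x_{t+1})-V_t(x_t)+\frac{3Bn}\gamma(\Psi_t-\Psi_{t+1})+34B\rho.\tag{4}$$

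At a probe, we trivially have $J-r_t\le V_{t+1}(x_{t+1})-V_t(x_t)+3B$. A probe raises $\Psi$ by at most $\iota/C$ times the mass added to $\nu_t$, so all probes together raise it by at most $\iota$. Hence the differences $\Psi_t-\Psi_{t+1}$ over non-probe steps sum to at most $4\iota$.

Summing over any initial segment of steps gives
$$\sum_{s\le t}(J-r_s)\le B+3BM+\frac{12Bn\iota}\gamma+34B\rho T.$$
In both cases, $n\iota/\gamma\le2AC\iota/\rho^2\le2\rho T$. In case (b), $|\mathcal G|\le|\mathcal F|^n$ gives $M\le2Cn\iota/\rho\le4\rho T$. The shortfall is therefore $O(B\rho T)$, and Lemma 3 completes the proof. ∎

## Appendix C. Omitted Analysis in Section 4

We may assume $T\ge2$.

**Proof of Lemma 6.** We omit the state $x$ from the notation.

*Part 1.* Fix a list $f_1,\dots,f_n$, and let $\Lambda_i=T^{-2}I+\sum_{j<i}\zeta_{f_j}\zeta_{f_j}^\top$. The coefficients $\alpha_j=\zeta_{f_j}^\top\Lambda_i^{-1}\zeta_{f_i}$, for $j<i$, satisfy
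$$\|\alpha\|^2+T^2\Big\|\zeta_{f_i}-\sum_{j<i}\alpha_j\zeta_{f_j}\Big\|^2=\|\zeta_{f_i}\|^2_{\Lambda_i^{-1}}.$$
So if its predecessors do not explain $f_i$, the right side exceeds 1. Since $\|\zeta_f\|^2\le11B^2d$, fact (F3) shows that at most $D$ entries of the list are unexplained.

Let $\mathcal G$ consist of the functions
$$x\mapsto\frac1D\,\#\{i\in I:\ f_1,\dots,f_{i-1}\text{ do not explain }f_i\text{ at }x\},$$
over all lists in $\mathcal F^n$ and all $I\subseteq\{1,\dots,n\}$.

Now draw the list from $q$. By the tail-sum formula,
$$n\,g_{q,f}=\sum_{i\le n}\Pr(f_1,\dots,f_{i-1}\text{ do not explain }f).$$
Each $f_i$ has law $q$ and is independent of its predecessors. Therefore
$$n\sum_{f\in S}q(f)\,g_{q,f}=\mathbb E\,\#\{i\le n:\ f_i\in S,\text{ and its predecessors do not explain }f_i\}.$$
The right side belongs to $D\cdot\mathrm{conv}\,\mathcal G$.

*Part 2.* The event $\{N\ge i\}$ is independent of $f_i$. So for every $F:\mathcal F\to\mathbb R$,
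$$\mathbb E\sum_{i\le\min\{N,n\}}F(f_i)=ng\,\mathbb E_qF.\tag{5}$$
Also, $\Pr(N>n)\le g$.

The block of $\zeta_f$ indexed by $\pi_f(x)$ has norm at least 1. A list can therefore explain $f$ only if some entry takes the action $\pi_f(x)$. Apply (5) to the indicator of taking this action:
$$ng\cdot q\{h:\pi_h(x)=\pi_f(x)\}\ge\Pr(N\le n)\ge1/2.$$

On the event $N\le n$, fix coefficients $\alpha$ with which the list explains $f$. Define
$$\kappa(h)=\frac1{q(h)}\,\mathbb E\Big[\mathbf 1\{N\le n\}\sum_{i\le N}\alpha_i\mathbf 1\{f_i=h\}\Big].$$
Since $|\alpha_i|\le1$, identity (5) gives $|\kappa|\le ng$. For every $F$,
$$\mathbb E_q[\kappa F]=\mathbb E\Big[\mathbf 1\{N\le n\}\sum_{i\le N}\alpha_iF(f_i)\Big].\tag{6}$$
By Cauchy–Schwarz, $\|\alpha\|\le1$ and (5), this is at most $\sqrt{ng\,\mathbb E_qF^2}$. Taking $F=\kappa$ gives $\mathbb E_q\kappa^2\le ng$.

Finally, take $F(h)=\zeta_h^\top c$. Then (6) is within $1/T$ of $\Pr(N\le n)\,\zeta_f^\top c$. It is therefore within $g+1/T\le2g$ of $\zeta_f^\top c$. ∎

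**Proof of Theorem 7.** We show that FTEL has shortfall
$$O\big(B\,(n\iota+CDT/n+M)\big).\tag{7}$$
This is trivial unless $16CD\le n\le T$, so assume these inequalities. Then $\theta\le1$.

Let $J\le J^*$. Write $\mathbb E_s$ for expectation given the past, the current leader and $a_s$.

*Step 1: the algorithm is well defined.* By Lemma 6, $\mathbb E_{f\sim q}\,g_{q,f}(x)\le D/n$ at every $x$. By Markov's inequality, each of the two conditions on the leader fails with $q$-probability at most $1/4$. So the leader's law is at most $2q$. The first condition also ensures that every run has at least one step.

For a hypothesis $h$, write $u_s=\eta\kappa_s(h)$ and $b_s=16\eta\beta_s(h)$. Both are determined before the transition, and
$$X_s(h)=u_sy_s(h)+32u_s^2+b_s(\theta-g_{s+1}).$$
Lemma 6 gives $|u_s|\le g_s/256$ and $0\le b_s\le g_s/8$. The $g_s$ sum to at most $1/2$ over a run. Hence, over any run,
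$$\sum_sb_s\le\frac1{16},\qquad\sum_s|X_s(h)|\le\frac{17}{256}.\tag{8}$$
In particular, $W(h)/W^0(h)\ge1/2$ at all times, so all weights stay positive.

*Step 2: the reference measure rarely understates the leader's isolation.* Consider run $k$, which starts at time $t$ with distribution $q$ and leader $f$. Define
$$\xi_k=\min\Big\{1,\ \big(\bar\nu_t(g_{q,f})-\nu_t(g_{q,f})\big)_+\Big\}.$$
Neither measure changes during the run. By (R1), every step $s$ of the run satisfies
$$P^*g_{q,f}(x_s)\le\theta/3+\xi_k+1/T.\tag{9}$$

Suppose that the inequalities in (R2) hold at time $t$, which is determined before the leader is drawn. Apply them to the function in part 1 of Lemma 6 with $S=\{h:\bar\nu_t(g_{q,h})>\nu_t(g_{q,h})\}$. This gives
$$\sum_hq(h)\big(\bar\nu_t(g_{q,h})-\nu_t(g_{q,h})\big)_+\le\frac{D\varepsilon}n=\frac1{100n}.$$
So the conditional mean of $\xi_k$ is at most $1/(50n)$. By (R2) and (F2), with probability at least $1-2\delta$,
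$$\sum_{k\le K}\xi_k\le\frac K{25n}+\ln\frac1\delta\qquad\text{for all }K.\tag{10}$$

*Step 3: a lower bound on the weight of $f^*$.* Take $h=f^*$ and a step $s$ of run $k$. Since $32|u_s|\le1$ and $\theta,g_{s+1}\in[0,1]$,
$$X_s^2\le8u_s^2+2b_s^2(\theta+g_{s+1}).$$
We have $|\mathbb E_sy_s(f^*)|\le1/T$ and $8b_s^2\le b_s/2$. Moreover, $b_s=0$ unless $a_s=\pi^*(x_s)$, and in that case $\mathbb E_sg_{s+1}=P^*g_{q,f}(x_s)$. Using (9),
$$4\,\mathbb E_sX_s^2-\mathbb E_sX_s\le\frac{|u_s|}T+\frac{b_s}2\big(3P^*g_{q,f}(x_s)-\theta\big)\le\frac1T+\frac32b_s\xi_k.$$

Let $W_s$ and $W_{s+1}$ be the weights of $f^*$ before and after the step. Then $W_{s+1}/W_s=1+X_s/\ell$, where $\ell=W_s/W^0(f^*)\ge1/2$ is known before the step. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
$$\mathbb E_s\frac{W_s}{W_{s+1}}\le1+2\big(4\,\mathbb E_sX_s^2-\mathbb E_sX_s\big)_+\le\exp\Big(\frac2T+3b_s\xi_k\Big).$$
So $1/W(f^*)$, divided by the running product of these exponentials, is a supermartingale.

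Now apply (F1), (8) and (10). With probability at least $1-3\delta$, the following holds at every time, where $K$ is the number of runs started so far:
$$\ln W(f^*)\ge-\ln\frac1\delta-2-\frac3{16}\sum_{k\le K}\xi_k\ge-2\ln\frac1\delta-2-2\eta K.\tag{11}$$
The last inequality uses $3/(400n)\le2\eta$.

*Step 4: an upper bound on the total weight.* Let $Z=\sum_hW(h)$. A run with step set $R$ multiplies $Z$ by exactly $1+\sum_{s\in R}\mathbb E_qX_s$. By Lemma 6 and $\mathbb E_q\beta_s=1$,
$$\mathbb E_qX_s\le\eta\big(y_s(f)+3g_s+16\theta-16g_{s+1}\big).$$
The learner follows the leader throughout the run, so the values $v_f$ telescope. Since $J_f\ge J$,
$$\sum_{s\in R}y_s(f)\le\frac1{3B}\sum_{s\in R}(r_s-J)+\frac13.$$
The run therefore increases $\ln Z$ by at most
$$\eta\Big(\frac1{3B}\sum_{s\in R}(r_s-J)+16\theta|R|+2-16\sum_{s\in R}g_{s+1}\Big).$$

Suppose that the run ends because its accumulated isolation exceeds $1/2$. Its first state contributes at most $1/4$, so $\sum_{s\in R}g_{s+1}>1/4$. The last two terms in the bracket then total at most $-2$.

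Every other run is ended by a probe or is still in progress. There are at most $M+1$ such runs, and for each of them the last two terms total at most $2$. Summing over the runs up to any time $t$,
$$\ln Z\le\ln|\mathcal F|+\eta\Big(\frac1{3B}\sum_{\text{non-probe }s\le t}(r_s-J)+16\theta T-2K+4(M+1)\Big).\tag{12}$$

*Step 5: conclusion.* Since $Z\ge W(f^*)$, we can compare (11) with (12), and the terms in $K$ cancel. Each probe contributes at most 2 to the sum of $J-r_s$. So for all $t\le T$,
$$\sum_{s\le t}(J-r_s)\le3B\Big(\frac{\ln|\mathcal F|+2\ln(1/\delta)+2}\eta+16\theta T+4(M+1)\Big)+2M.$$
This proves (7).

In case (a), $M=0$, and our choice of $n$ gives shortfall $O(B\sqrt{CDT\iota})$. In case (b), $|\mathcal G|\le(2|\mathcal F|)^n$ gives $M\le200CDn\iota$, and the shortfall is $O(BCD\sqrt{T\iota})$. In both cases we may assume $\iota\le T$, since otherwise these bounds are trivial.

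It remains to substitute $D=\widetilde O(Ad)$, $\iota=\ln|\Pi|+\widetilde O(d)$ and the value of $C$ from Lemma 2, and to apply Lemma 3. ∎
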